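# On Cutting-Plane Proofs with Nonlinear Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash (2001) showed that some infeasible 0-1 systems need exponentially many $N_0$-cuts, and Sheshadri (2026) showed the same for $N_+$-cuts. Such proofs keep only linear inequalities from one step to the next. We give exponential lower bounds for proofs that keep polynomial constraints of any fixed degree $d$.

For pure 0-1 systems in $N$ variables, we allow every sound inference from at most $N^d$ premises, at most two of which are nonlinear inequalities. Linear inequalities, and polynomial equations over arbitrary fields, may be reused freely. Nonlinear inequalities must either be used once each or occur only in short chains.

For mixed 0-1 systems of polynomial size with $n$ binary variables, we allow unlimited reuse of inequalities of degree $d$, with two premises per inference. The bound is then $2^{(1-\varepsilon)n}$, which nearly matches enumeration.

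We also show that, for each fixed $t$, one Sherali–Adams cut of level $t+1$ can replace exponentially many matrix cuts of level $t$.

## 1 Introduction

A cutting-plane proof certifies that an integer program is infeasible by deriving valid inequalities until a contradiction appears. A lower bound on the length of such proofs applies to every algorithm that generates the same kind of cuts.

Pudlák (1997) gave an exponential bound for Gomory–Chvátal cuts. Dash (2001, Theorem 7.11) gave one for $N_0$-cuts, the weakest matrix cuts of Lovász and Schrijver (1991), and Dash (2010) extended it to split cuts. For $N_+$-cuts, Pitassi and Segerlind (2012) treated tree-like proofs, and Sheshadri (2026) treated general proofs. Sheshadri's system also allows products of two derived linear inequalities within a step, and any sound linear inference from two premises. He separately bounds proofs whose lines have cheap one-sided randomized protocols, such as linear equations modulo a prime.

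A matrix cut passes through nonlinear inequalities and then discards them. The systems of Grigoriev, Hirsch and Pasechnik (2002), and of Beame, Pitassi and Segerlind (2007), keep them. This adds real strength: degree four suffices for short refutations of the clique–coloring systems, which are hard for $N_+$-cuts. The published length bounds we know for these systems in general degree concern static or tree-like proofs; see de Rezende, Engström, Ghannane and Risse (2026).

### 1.1 Overview of results

All our systems are explicit and have polynomial size. Our bounds count lines and put no limit on their coefficients.

**Pure 0-1 systems**

Fix $d$. A line may be a real polynomial inequality of degree at most $d$, or an equation of degree at most $d$ over any field. It may be any consequence of $N^d$ earlier lines, at most two of them nonlinear inequalities. We prove a bound of $2^{N^\gamma}$, with $\gamma=1/(6d+25)$, provided that nonlinear inequalities are used once each, or form no chain longer than $N^\gamma$ (Theorem 3.6).

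For a suitable $d$, this covers the systems of Dash and Sheshadri for matrix cuts, the division operator, and iterated Sherali–Adams or Lasserre cuts of fixed level. Any of these may be combined with reusable polynomial equations. Our exponent is smaller than Sheshadri's, which approaches $1/3$. The gain is in the proof system, which for $d\ge4$ is exponentially stronger than his (Section 5).

**Mixed 0-1 systems**

With continuous variables, the restriction on reuse can be dropped. For fixed $d$ and $\varepsilon$, we give systems with $n$ binary variables that need $2^{(1-\varepsilon)n}$ inequalities of degree $d$, under arbitrary sound inferences from two premises (Theorem 4.3). Lift-and-project cuts refute them in $2^n n^{O(1)}$ steps. Dadush and Tiwari (2020) earlier gave a bound of $2^n/n$ for a mixed system, for branching trees with linear disjunctions.

**Levels of matrix cuts**

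For fixed $t$, we give a pure 0-1 system that is refuted by one Sherali–Adams cut of level $t+1$, but needs exponentially many matrix cuts of level $t$, even with squares and split cuts (Theorem 5.1). For $t=1$, this separates $N_+$-proofs from a single identity of degree three. Sheshadri's separation is from proofs of degree four.

### 1.2 Organization

Section 2 has definitions and tools. Sections 3 and 4 treat pure and mixed systems, by different methods. Section 5 compares the levels and states what remains open.

## 2 Preliminaries

Logarithms have base two, and $[m]=\{1,\dots,m\}$.

### 2.1 Cutting-plane proofs

The *domain* of a linear system consists of the vectors $\xi$ whose binary coordinates lie in $\{0,1\}$ and whose continuous coordinates, if any, lie in $[0,1]$. The bounds $0\le\xi\le1$ belong to the system, and an input equation stands for two inequalities.

A *line* is a real polynomial inequality $p(\xi)\ge0$. For pure 0-1 systems, a line may also be an equation $p(\xi)=0$ over a field, which may vary from line to line.

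A *refutation* is a sequence of lines ending in $-1\ge0$. Each line is an input inequality, or is implied on the domain by some earlier lines, called its *premises*. The *length* is the number of lines.

For a pure system in $N$ variables, a linear inequality $g\ge0$ is a *matrix cut of level $t$* if

$$g(\xi)=\sum_{|I|+|J|\le t} g_{IJ}(\xi)\prod_{i\in I}\xi_i\prod_{j\in J}(1-\xi_j)+\sigma(\xi)\qquad\text{on }\{0,1\}^N. \tag{2.1}$$

Here each $g_{IJ}$ is a nonnegative combination of earlier linear inequalities, and $\sigma$ is nonnegative on $\{0,1\}^N$. Level one includes the $N_0$-, $N$- and $N_+$-cuts. Taking $\sigma=0$ gives the cuts of Sherali and Adams (1990).

A *split cut* is a linear inequality valid for the current polyhedron on both sides of a disjunction $a^T\xi\le a_0$ or $a^T\xi\ge a_0+1$, with $a,a_0$ integral. Gomory–Chvátal cuts are split cuts.

**Lemma 2.1** *Let $t\ge1$ and $N\ge2$. A refutation of length $S$ by split cuts and matrix cuts of level $t$ yields one of length at most $((3N)^t+1)S$, in which every line is a linear inequality with at most $(3N)^t$ premises.*

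**Proof:** There are at most $(2N+1)^t$ functions $g_{IJ}$ in (2.1). By Carathéodory's Theorem, each inequality $g_{IJ}\ge0$ follows from $N+1$ earlier lines. Insert these inequalities; together they imply $g\ge0$ on the domain. A split cut needs at most $N+1$ earlier lines for each side, by Helly's Theorem. □

Carathéodory's Theorem also applies in the space of polynomials of a fixed degree. Thus a cut certified by a nonnegative combination of such polynomials, each nonnegative because of at most two earlier lines, needs only $N^{O(1)}$ premises. This covers division cuts and Lasserre cuts of fixed level. For Sheshadri's product rule, $2(N+1)^2$ premises suffice.

### 2.2 Spread families

Let $X=[m]^q$, and call the elements of $[q]$ *positions*. A *term* $\beta$ is a map from a set $\operatorname{dom}\beta$ of positions to $[m]$, regarded as a set of pairs $(i,a)$. The elements of $X$ are the terms of size $q$.

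For a family $P$ of terms with a common domain, let $P_\beta$ be the set of members containing $\beta$. A nonempty family $P$ is *$\kappa$-spread outside $\beta$* if $P=P_\beta$ and

$$|P_{\beta\cup\gamma}|\le\kappa^{-|\gamma|}|P|\quad\text{whenever }\operatorname{dom}\gamma\cap\operatorname{dom}\beta=\emptyset .$$

If $P\neq\emptyset$ and $\beta$ maximizes $\kappa^{|\beta|}|P_\beta|$, then $P_\beta$ is $\kappa$-spread outside $\beta$.

The next lemma is an elementary form of the robust sunflower lemmas of Rossman (2014) and of Alweiss, Lovett, Wu and Zhang (2021).

**Lemma 2.2** *Let $P$ be $\kappa$-spread outside $\beta$, and let $J$ be the part of its domain outside $\operatorname{dom}\beta$. Let $W$ contain each element of $J\times[m]$ independently, with probability at least $\pi$. If $s$ is a positive integer and $\pi\kappa\ge2qs$, then with probability at least $1-2^{-s}$ some member of $P$ lies in $\beta\cup W$.*

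**Proof:** We may couple $W$ to contain $s$ independent random sets of density $\theta=\pi/s$. For one such set $W'$, let $Z$ count the members of $P$ in $\beta\cup W'$. Two independent uniform members of $P$ agree on a set $J'\subseteq J$ with probability at most $\kappa^{-|J'|}$. Hence

$$\frac{\mathbb E Z^2}{(\mathbb EZ)^2}\le\sum_{J'\subseteq J}(\theta\kappa)^{-|J'|}\le\Bigl(1+\frac1{2q}\Bigr)^q<2 .$$

So $Z>0$ with probability at least $1/2$, independently for each of the $s$ sets. □

### 2.3 Two classical bounds

The Sauer–Shelah Lemma says that a family of subsets of $X$ which shatters no set of size $R+1$ has at most $(|X|+1)^R$ members.

We also use an inequality of Brudnyi and Ganzburg (1973). If $f$ is a real polynomial of degree at most $d$ in $N$ variables, and $E\subseteq[0,1]^N$ has volume $\nu>0$, then

$$\max_{[0,1]^N}|f|\le(4N/\nu)^d\,\sup_E|f| . \tag{2.2}$$

## 3 Pure 0-1 systems

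We compose a pigeonhole principle with the pointer construction of Raz and McKenzie (1999). The proof descends from the approximation method of Razborov (1985). Deleting exceptional rows and columns comes from Garg, Göös, Kamath and Sokolov (2018). Spread families are used in this setting by Lovett, Meka, Mertz, Pitassi and Zhang (2022) and by Sheshadri (2026). A union bound over all possible lines appears in de Rezende et al. (2026).

We add two steps. Lemma 3.3 handles inferences with many more premises than variables. Proposition 3.4 replaces linearity of a line by a bound on its induced matchings.

### 3.1 The inequalities

Let $w\ge\ell\ge2$. Take $2w$ holes with $\ell-1$ slots each, and one more pigeon than there are slots. The positions are the pigeons and the slots, so

$$q=4(\ell-1)w+1 .$$

A *label* for a pigeon is a hole, and a label for a slot is a pigeon. Each position has at most $q$ possible labels.

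In a partial labelling, a pigeon *waits* at hole $h$ if its label is $h$ and no labelled slot of $h$ names it. The labelling is *good* if each hole has at least as many unlabelled slots as waiting pigeons. The empty labelling is good.

**Lemma 3.1** *Let $\rho$ be a good labelling of a set $J$.*

*(i) Every restriction of $\rho$ is good.*

*(ii) If $J\subseteq I$ and $|I|\le2w$, then $\rho$ extends to a good labelling of $I$.*

*(iii) If $|J|\le w$, then $\rho$ extends to a labelling $z$ of all positions whose restriction to $J\cup I$ is good whenever $|I|\le\ell-1$.*

**Proof:** Erasing the label of a pigeon creates no waiting pigeon. Erasing the label of a slot frees that slot and creates at most one waiting pigeon at its hole. This gives (i).

Say that a labelled pigeon touches its label, and a labelled slot touches its own hole. While fewer than $2w$ positions are labelled, some hole is untouched. For (ii), add positions one at a time. Send a new pigeon to an untouched hole. Let a new slot name a pigeon waiting at its hole, or any pigeon if none waits.

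For (iii), send all unlabelled pigeons to one untouched hole $h^*$. In every other hole, let distinct unlabelled slots name the waiting pigeons. Label the remaining slots arbitrarily, and restrict to $J\cup I$. A pigeon waiting at $h\ne h^*$ still has its own unlabelled slot. If $I$ contains $j$ slots of $h^*$, then it contains at most $\ell-1-j$ pigeons, so the condition also holds at $h^*$. □

A *table* $y$ gives a label $y(i,a)$ for position $i$, for each $i\in[q]$ and $a\in[m]$. Let $Y$ be the set of tables, with the uniform probability measure. A term $\beta$ reads the labelling $i\mapsto y(i,\beta(i))$. We call $\beta$ *good for $y$* if this labelling is good.

Encode a table by 0-1 variables $y_{iac}$, one for each possible label $c$, with

$$\sum_c y_{iac}=1\qquad(i\in[q],\ a\in[m]). \tag{3.1}$$

We use two encodings of $x\in X$.

- In the *unary* encoding, there are variables $x_{ia}$ with $\sum_a x_{ia}=1$. Put $\Delta_{ia}=1-x_{ia}$.
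- In the *binary* encoding, $m=2^b$ and each $x_i$ is written with $b$ bits. Let $\Delta_{ia}$ be the Hamming distance from these bits to the code of $a$.

In both cases $\Delta_{ia}$ is affine, is zero if $x_i=a$, and is at least one otherwise.

For each pigeon $i_1$, each hole $h$ with slots $i_2,\dots,i_\ell$, and all $a_1,\dots,a_\ell\in[m]$, impose

$$\sum_{j=2}^{\ell}y_{i_ja_ji_1}-y_{i_1a_1h}+\sum_{j=1}^{\ell}\Delta_{i_ja_j}\ge0 . \tag{3.2}$$

A 0-1 solution would give every pigeon its own slot, so there is none. Either system has $N\le q^2m$ variables and $O(q^2m^\ell)$ inequalities.

A pair $(x,y)\in X\times Y$ can violate only inequalities (3.2). If it violates the one displayed, then $x$ contains the term $\{(i_j,a_j):j\in[\ell]\}$, and this term is not good for $y$.

### 3.2 Covering sequences

Each line defines a map $A$ from $Y$ to subsets of $X$, by

$$A(y)=\{x\in X:(x,y)\text{ violates the line}\}.$$

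The *breadth* of a map $A$ is the largest $r$ for which there are $x^1,\dots,x^r$ and $y^1,\dots,y^r$ such that $x^i\in A(y^j)$ exactly when $i=j$.

Let $k,r,B$ be positive integers. A *covering sequence* is a sequence of maps $A_1,\dots,A_S$, each marked *tame* or *wild*, with the following properties.

1. Each map takes at most $2^B$ values, and each tame map has breadth at most $r$.
2. Each $A_v$ is either the map of an input inequality, marked tame, or has a set of premises $u<v$ with $A_v(y)\subseteq\bigcup_uA_u(y)$ for all $y$. At most $k$ premises are tame and at most two are wild.
3. The last map is tame, and $A_S(y)=X$ for all $y$.

The *height* $\operatorname{ht}(v)$ is zero if $v$ has no wild premise. Otherwise it is one more than the largest height of a wild premise.

Throughout this subsection we assume

$$B\ge3q\log m,\qquad m\ge2^{18}\,r\,q^5B^2k^{1/\ell}, \tag{3.3}$$

and put

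$$\kappa=4q^2B,\qquad T=\lceil4q\kappa k^{1/\ell}\rceil,\qquad K=m/256 .$$

Since $T\le17q^3Bk^{1/\ell}$, we have

$$T\le m,\qquad T^q\le2^B,\qquad K/(4r)\ge10q^2BT. \tag{3.4}$$

Fix a covering sequence with $S\le2^q$. We first delete some tables. For a set $Y^*\subseteq Y$, an index $v$, a value $A$ of $A_v$, and a term $\beta$, write

$$Y(v,A,\beta)=\{y\in Y^*:A_v(y)=A,\ \beta\text{ is good for }y\}.$$

Start with $Y^*=Y$. While one of these sets is nonempty and has measure at most $2^{-2B}$, delete it from $Y^*$. Measures are always taken in $Y$. Each triple is used at most once, and there are at most $S2^B(m+1)^q<2^{2B}$ triples. We therefore end with $Y^*\neq\emptyset$, and

$$\text{every nonempty set }Y(v,A,\beta)\text{ has measure greater than }2^{-2B}. \tag{3.5}$$

Call $\beta$ *refuted at $(v,A)$* if $|\beta|\le2w$ and $Y(v,A,\beta)=\emptyset$. By Lemma 3.1(i), every extension of a refuted term to size at most $2w$ is refuted.

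For $|\beta|\le w$, consider the terms $\gamma$ of size at most $w$, with domain disjoint from $\operatorname{dom}\beta$, for which $\beta\cup\gamma$ is refuted at $(v,A)$. Let $\mathcal M(v,A,\beta)$ be the set of minimal such terms.

**Lemma 3.2** *Let $|\beta|\le w$. Let $x\in X$ be random, with $\Pr[x\supseteq\gamma]\le T^{-|\gamma|}$ for every term $\gamma$ whose domain is disjoint from $\operatorname{dom}\beta$. For $j\ge1$, the probability that $x$ contains a member of $\mathcal M(v,A,\beta)$ of size at least $j$ is at most $2(q\kappa/T)^j$.*

**Proof:** Let $P$ be the set of members with a given domain $I$. We claim that $|P|\le\kappa^{|I|}$.

Suppose not, and let $\gamma_0$ maximize $\kappa^{|\gamma_0|}|P_{\gamma_0}|$. The empty term has value greater than $\kappa^{|I|}$, so $\operatorname{dom}\gamma_0$ is a proper subset of $I$. By minimality of the members of $P$, the term $\beta\cup\gamma_0$ is not refuted.

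Choose $y\in Y$ at random and condition on its entries in $\beta\cup\gamma_0$. If this term is good for $y$, Lemma 3.1(ii) extends its labelling to a good labelling $z$ of $\operatorname{dom}\beta\cup I$. Apply Lemma 2.2 to $P_{\gamma_0}$, with $\pi=1/q$, $s=2B$, and

$$W=\{(i,a):i\in I\setminus\operatorname{dom}\gamma_0,\ y(i,a)=z(i)\}.$$

Except with probability $2^{-2B}$, some $\gamma\in P$ makes $\beta\cup\gamma$ good for $y$. By (3.5), this happens for some $y\in Y(v,A,\beta\cup\gamma_0)$. But $\beta\cup\gamma$ is refuted, a contradiction.

There are at most $q^i$ domains of size $i$, and $q\kappa/T\le1/4$. The required probability is thus at most $\sum_{i\ge j}(q\kappa/T)^i\le2(q\kappa/T)^j$. □

We next delete some elements of $X$. For $v=1,\dots,S$ in turn, and each value $A$ taken by $A_v$ on $Y^*$, define

$$G_v=X\setminus\bigcup_{u<v,\ u\text{ tame}}E_u,$$

$$U(v,A)=\{x\in A\cap G_v:\ x\text{ contains no term of size at most }w\text{ refuted at }(v,A)\},$$

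and $E_v=\bigcup_AU(v,A)$. For an input inequality, $E_v$ is empty by the last remark of Section 3.1. Note that $G_v$ does not depend on the table.

**Lemma 3.3** *Let $v$ be a derived index. Suppose that $|\beta|\le w$, that $\beta$ is not refuted at $(v,A)$, and that $P\subseteq A\cap G_v$ is $K/(2r)$-spread outside $\beta$. Then for some $y\in Y^*$, more than half of $P$ lies in the union of the sets $U(u,A_u(y))$ over the wild premises $u$ of $v$.*

**Proof:** By (3.5), some $Y'\subseteq Y(v,A,\beta)$ has measure greater than $2^{-4B}$ and makes every wild premise constant. Remove the corresponding sets $U(u,A_u(y))$ from $P$ to get $P'$. Suppose that $|P'|\ge|P|/2$. Then $P'$ is $K/(4r)$-spread outside $\beta$.

Let $J=[q]\setminus\operatorname{dom}\beta$. Choose $y\in Y$ at random, and give each pair $(i,a)\in J\times[m]$ an independent uniform color $c(i,a)\in[T]$. Condition on the entries of $y$ in $\beta$. If $\beta$ is good for $y$, extend its labelling to $z$ by Lemma 3.1(iii). For $e\in[T]^J$, put

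$$W_e=\{(i,a)\in J\times[m]:y(i,a)=z(i),\ c(i,a)=e_i\}.$$

By (3.4), Lemma 2.2 applies to $P'$ with $\pi=1/(qT)$ and $s=5B$. Except with probability $T^q2^{-5B}\le2^{-4B}$, every set $\beta\cup W_e$ contains some $x^e\in P'$. We can therefore fix a table $y\in Y'$ and a coloring for which all the $x^e$ exist.

Each $x^e$ reads the labelling $z$ from $y$. Now choose $e$ uniformly. For a term $\gamma$ with domain in $J$, the event $x^e\supseteq\gamma$ determines $e$ on $\operatorname{dom}\gamma$. So $x^e$ satisfies the hypothesis of Lemma 3.2.

As $x^e\in A_v(y)$, it lies in $A_u(y)$ for some premise $u$. It also lies in $G_v\subseteq G_u$. It is not in $U(u,A_u(y))$: for tame $u$ this follows from the definition of $G_v$, and for wild $u$ from that of $P'$.

Thus $x^e$ contains a term of size at most $w$ refuted at $(u,A_u(y))$. The union of this term with $\beta$ is also refuted, so $x^e$ contains some $\gamma\in\mathcal M(u,A_u(y),\beta)$. Since $y\in Y^*$, the term $\beta\cup\gamma$ is not good for $y$. The choice of $z$ now forces $|\gamma|\ge\ell$.

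This holds for every $e$. Summing Lemma 3.2 over the premises gives

$$1\le2(k+2)(q\kappa/T)^\ell\le\frac{2(k+2)}{16k}<1,$$

a contradiction. □

**Proposition 3.4** *Under (3.3), a covering sequence with all heights at most $3w$ has $S\ge4^w/(4r)$.*

**Proof:** As $q>2w$, we may assume $S\le2^q$. For $E\subseteq X$, put

$$\|E\|=\max_\beta K^{|\beta|}|E_\beta|/m^q .$$

Then $|E|/|X|\le\|E\|$. If $\beta$ attains the maximum, then $\|E\|\le256^{-|\beta|}$. So if $\|E\|>256^{-w}$, then $|\beta|<w$ and $E_\beta$ is $K$-spread outside $\beta$.

Let $\tau_v=4^{\operatorname{ht}(v)}256^{-w}$. The sum of $\tau_u$ over the wild premises of $v$ is at most $\tau_v/2$. We first show by induction that

$$\|U(v,A)\|\le\tau_v. \tag{3.6}$$

Suppose that this fails for $U=U(v,A)$, and let $\beta$ attain $\|U\|$. Then $v$ is derived. The term $\beta$ is not refuted at $(v,A)$, since it lies in a member of $U$. Lemma 3.3 with $P=U_\beta$ gives $\|U\|/2<\tau_v/2$, a contradiction.

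We next show that

$$\|E_v\|\le2r\tau_v\quad\text{for tame }v. \tag{3.7}$$

Suppose not. Let $\beta$ attain $\|E_v\|$, and put $F=(E_v)_\beta$ and $f=|F|$. For each $x\in F$, choose a value $A^x$ with $x\in U(v,A^x)$.

Join distinct $x,x'\in F$ by an edge if $x'\in A^x$ or $x\in A^{x'}$. The bound on breadth says that independent sets have size at most $r$. By Turán's Theorem, there are at least $f(f/r-1)/2$ edges. As $x\in A^x$, we get

$$\sum_{x\in F}|A^x\cap F|\ge f^2/(2r).$$

Choose $x$ so that $P=A^x\cap F$ has at least $f/(2r)$ elements. Then $P\subseteq A^x\cap G_v$ is $K/(2r)$-spread outside $\beta$. Since $\beta\subseteq x\in U(v,A^x)$, the term $\beta$ is not refuted at $(v,A^x)$. Lemma 3.3 and (3.6) give $\|E_v\|/(4r)<\tau_v/2$, a contradiction.

Finally, let $x$ lie outside $E_v$ for every tame $v$. Then $x\in G_S\setminus U(S,X)$, so $x$ contains a member of $\mathcal M(S,X,\emptyset)$. This member is nonempty, because $Y^*\ne\emptyset$. By Lemma 3.2 for the uniform distribution, at most half of $X$ has this property. Therefore (3.7) gives

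$$\tfrac12\le S\cdot2r\cdot4^{3w}\,256^{-w}=2rS\,4^{-w}. \qquad\square$$

### 3.3 Proofs with nonlinear lines

We now use the binary encoding. Put $R=(qb+1)^d$.

**Lemma 3.5** *The map of a linear inequality has breadth at most one. The map of an equation of degree at most $d$ has breadth at most $R$. The map of any line of degree at most $d$ takes at most $2^{2Rqb}$ values.*

**Proof:** For a linear inequality, the sets $A(y)$ are sublevel sets of one function of $x$, so they are nested. This is also true in the unary encoding.

If $p$ has degree at most $d$, the functions $p(\cdot,y)$ lie in the span of at most $R$ monomials. Hence the matrix $(p(x,y))$ has rank at most $R$ over its field. For the equation $p=0$, a witness to breadth $r$ is a nonsingular diagonal submatrix of order $r$. So $r\le R$.

A family of breadth at most $R$ shatters no set of size $R+1$. Nor does the family given by an inequality $p\ge0$. Indeed, any $R+1$ points satisfy a relation $\sum_ic_ip(x^i,y)=0$ for all $y$, with some $c_i>0$. Then $p(x^i,y)$ cannot be negative for exactly those $i$ with $c_i>0$. The Sauer–Shelah Lemma completes the proof. □

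A *nonlinear chain* is a sequence of nonlinear inequalities, each a premise of the next.

**Theorem 3.6** *Fix $d\ge1$, and let $\gamma=1/(6d+25)$. For infinitely many $N$, there is an explicit infeasible 0-1 system with $N$ variables and $N^{O(d)}$ inequalities, with the following property.*

*Consider a refutation whose lines are inequalities, or equations over arbitrary fields, of degree at most $d$. Assume that each line has at most $N^d$ premises, at most two of which are nonlinear inequalities. Assume also that either*

*(i) each nonlinear inequality is a premise of at most one line, or*

*(ii) each nonlinear chain has at most $N^\gamma$ lines.*

*Then the refutation has length at least $2^{N^\gamma}$.*

**Proof:** Take the binary system with $\ell=2d$, where $m$ is the least power of two that is at least $q^{6d+22}$. Then $N\le2q^{6d+24}$, so $N^\gamma\le w$ for large $w$. Put

$$k=N^d,\qquad r=R,\qquad B=2Rq^2b .$$

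Since $k^{1/\ell}\le q\sqrt m$, condition (3.3) follows from $\sqrt m\ge2^{20}R^3q^{10}b^2$. This holds for large $w$, as $b=O(\log q)$.

Suppose the refutation has at most $2^w$ lines. We construct a covering sequence with at most $2^{w+1}$ maps and heights at most $3w$. For large $w$, this contradicts Proposition 3.4.

Call the linear inequalities and the equations tame, and the other lines wild. In case (ii), the maps of the lines form the required sequence, by Lemma 3.5.

In case (i) we balance the wild parts, as Impagliazzo, Pitassi and Urquhart (1994) did for tree-like proofs. Each derived tame line is the root of a binary tree, obtained by repeatedly passing to wild premises. These trees are disjoint.

For a connected piece $\mathcal C$ of such a tree, let $v$ be its root. Let $\partial\mathcal C$ be the set of wild premises of its members that lie outside $\mathcal C$. Define

$$A_{\mathcal C}(y)=A_v(y)\setminus\bigcup_{u\in\partial\mathcal C}A_u(y).$$

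For the whole tree, this is the map of its tame root. If $\mathcal C=\{v\}$, it is covered by the tame premises of $v$.

Any larger piece has maximum degree at most three. It therefore has an edge whose removal leaves two parts with at most $3|\mathcal C|/4$ nodes each. Let $\mathcal C'$ be the part containing $v$, and let $\mathcal C''$ be the other part, with root $u$. Then

$$\partial\mathcal C'\subseteq\partial\mathcal C\cup\{u\},\qquad\partial\mathcal C''\subseteq\partial\mathcal C .$$

A point of $A_{\mathcal C}(y)$ lies in $A_{\mathcal C''}(y)$ if it lies in $A_u(y)$, and in $A_{\mathcal C'}(y)$ otherwise.

Split each tree recursively, and mark its proper pieces wild. The recursion has depth at most $\log_{4/3}2^w\le3w$, and produces fewer than twice as many pieces as nodes. Each $A_{\mathcal C}$ is determined by the maps of at most $3w+1\le q$ lines, so it takes at most $2^B$ values.

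List the input inequalities first. Then list the pieces tree by tree, in the order of the roots, with each piece after its two parts. This is the required covering sequence. □

## 4 Mixed 0-1 systems

We now let the table consist of continuous variables. The entries selected by $x$ will be tiny, while the others range over $[0,1]$. A line of low degree can then be sensitive to many selected entries only for a small fraction of the vectors $x$. This leads to a bottleneck count in the manner of Haken (1985), followed by a width argument as in Ben-Sasson and Wigderson (2001).

### 4.1 The inequalities

Fix $d\ge1$ and $0<\varepsilon<1$. Choose $\ell\ge2$ with

$$2(\ell+1)(1-\varepsilon)^{\ell-1}\le1. \tag{4.1}$$

Let $q$ be large. An *edge* is an $\ell$-subset of $[q]$, and each position lies in $D=\binom{q-1}{\ell-1}$ edges. Put

$$b=\lceil\varepsilon^{-1}(\ell d+3)\log q\rceil,\qquad m=2^b,\qquad n=qb,\qquad\eta=2^{-d(2n+qD)} .$$

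The $n$ binary variables encode $x\in[m]^q$, with $\Delta_{ia}$ as in Section 3.1. For each pair $(i,a)$ there is a *block* of $D$ continuous variables $y_{iae}\in[0,1]$, one for each edge $e\ni i$. Let $V=qmD$ be their total number. The inequalities are

$$\sum_{i\in e}(y_{ia_ie}+\Delta_{ia_i})\ge\eta\qquad\text{for each edge }e\text{ and each }(a_i)\in[m]^e, \tag{4.2}$$

$$\sum_{e\ni i}y_{iae}\le\frac{\eta D}{\ell+1}+D\Delta_{ia}\qquad\text{for each }(i,a). \tag{4.3}$$

The system has encoding size $n^{O(1)}$.

To see that it is infeasible, fix $a\in[m]^q$ and add the inequalities that belong to $a$. The continuous variables cancel, leaving

$$\sum_i\Delta_{ia_i}\ge\theta,\qquad\text{where }\theta=\frac{\eta q}{2\ell(\ell+1)}>0 .$$

Thus the Hamming distance to each 0-1 vector is at least $\theta$. For a binary variable $\xi$, the inequalities $g+\xi\ge\theta$ and $g+1-\xi\ge\theta$ give $g\ge\theta$ by one lift-and-project cut. Eliminating the bits in turn yields $0\ge\theta$. This is a refutation with linear lines, two premises per line, and length $2^nn^{O(1)}$.

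### 4.2 Heavy blocks

Write $\|f\|$ for the Euclidean norm of the coefficient vector of a polynomial $f$. For a block $j$, let $f^{(j)}$ be the part of $f$ made up of the monomials involving that block. We regard a term as a set of blocks.

Let $p\ge0$ be a line of degree at most $d$, and let $\beta$ be a term. Substitute in $p$ any 0-1 vector for $x$, and any real values for the blocks of $\beta$. Let $\mathcal W(p,\beta)$ be the span of all the resulting polynomials. At most $n+qD$ variables are substituted, so

$$\dim\mathcal W(p,\beta)\le(n+qD+1)^d .$$

Call a block $j$ *heavy* for $(p,\beta)$ if $\|f^{(j)}\|>\|f\|/(2q)$ for some $f\in\mathcal W(p,\beta)$.

For $x\in X$, define a term $\beta(p,x)\subseteq x$ as follows. Start with $\beta=\emptyset$. While some block of $x\setminus\beta$ is heavy for $(p,\beta)$, add the first such block to $\beta$.

**Lemma 4.1** *For large $q$, each line $p\ge0$ of degree at most $d$, and uniform $x\in X$,*

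$$\Pr\bigl[\,|\beta(p,x)|\ge(1-\varepsilon)q\,\bigr]\le2^{-(1-\varepsilon)^2n}.$$

**Proof:** Let $f_1,f_2,\dots$ be an orthonormal basis of $\mathcal W(p,\beta)$. If $j$ is heavy, the Cauchy–Schwarz inequality gives $\sum_i\|f_i^{(j)}\|^2>1/(4q^2)$. A monomial involves at most $d$ blocks, so $\sum_j\|f_i^{(j)}\|^2\le d$ for each $i$. The number of heavy blocks is therefore at most

$$4q^2d\,(n+qD+1)^d\le q^{\ell d+3}\le m^\varepsilon .$$

Let $s=\lceil(1-\varepsilon)q\rceil$. There are at most $m^{\varepsilon s}$ possibilities for the first $s$ blocks added. Each is contained in $x$ with probability $m^{-s}$. Finally, $m^{-(1-\varepsilon)s}\le2^{-(1-\varepsilon)^2n}$. □

For a fixed $x$, write $z$ for the $qD$ variables in the blocks of $x$, and $u$ for the other continuous variables. Let $Z=\{0,\eta\}^{qD}$.

**Lemma 4.2** *Let $q$ be large. Fix $x\in X$ and at most $2^n$ lines of degree at most $d$. There is a value of $u$ in the unit cube such that, for each of these lines, the truth of $p(x,z,u)\ge0$ for $z\in Z$ depends only on the blocks in $\beta(p,x)$.*

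**Proof:** Fix a line, and values in $\{0,\eta\}$ for the blocks of $\beta=\beta(p,x)$. There are at most $2^{n+qD}$ such choices. Substitution leaves a polynomial $f(z',u)\in\mathcal W(p,\beta)$, where $z'$ is the rest of $z$. If $f=0$, there is nothing to prove. Otherwise scale so that $\|f\|=1$, and put $f_0(u)=f(0,u)$.

No block of $z'$ is heavy. Hence $\|f-f_0\|^2\le q/(4q^2)$, and so $\|f_0\|\ge1/2$. There are at most $M=(V+1)^d$ monomials. For all the values under consideration,

$$|f(z',u)-f_0(u)|\le\eta M. \tag{4.4}$$

Some coefficient of $f_0$ has absolute value at least $1/(2M)$. Set all variables outside its monomial to zero. All norms on polynomials of degree at most $d$ in $d$ variables are equivalent. So the maximum of $|f_0|$ on the unit cube is at least $c_d/M$, where $c_d>0$ depends only on $d$.

By (2.2), the set where $|f_0|\le\eta M$ has volume at most

$$4V(\eta M^2/c_d)^{1/d}=4V(V+1)^2c_d^{-1/d}\,2^{-2n-qD}<2^{-n-qD}.$$

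The last step holds because $V$ is polynomial in $n$. Some $u$ therefore avoids these sets for all our choices. For this $u$, (4.4) shows that $f(z',u)$ has the sign of $f_0(u)$ for every $z'$. □

### 4.3 The lower bound

**Theorem 4.3** *Fix $d\ge1$ and $\varepsilon>0$. For infinitely many $n$, there is an explicit infeasible mixed 0-1 linear system with $n$ binary variables and encoding size $n^{O(1)}$, with the following property. Every refutation whose lines are inequalities of degree at most $d$, each with at most two premises, has length at least $2^{(1-\varepsilon)n}$. Lines may be reused without limit.*

**Proof:** We prove the bound $2^{(1-\varepsilon)^2n}$ for (4.2) and (4.3). Replacing $\varepsilon$ by $\varepsilon/2$ then gives the theorem.

Suppose there is a shorter refutation. By Lemma 4.1, we can fix $x$ so that, for every line $p\ge0$, the set $Q_p=\operatorname{dom}\beta(p,x)$ has fewer than $(1-\varepsilon)q$ elements. Fix $u$ as in Lemma 4.2.

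For $z\in Z$, say that position $i$ *claims* an edge $e\ni i$ if the variable $y_{ix_ie}$ equals $\eta$. Call $z$ *admissible* if each position claims at most $D/(\ell+1)$ edges. We prove the following by induction along the refutation.

> If $z$ is admissible and every edge inside $Q_p$ is claimed, then $p(x,z,u)\ge0$.

The bounds and the inequalities (4.3) hold for every admissible $z$. So does (4.2), unless $a_i=x_i$ for all $i\in e$. In that case it says that $e$ is claimed. Its truth then depends on every position of $e$, so $e\subseteq Q_p$ by Lemma 4.2. The assertion thus holds for input inequalities.

Let $p$ have premises $p_1,p_2$; fewer premises are handled in the same way. Take $z$ as in the assertion. Form $\tilde z$ by keeping the blocks at the positions of $Q_p$. Let every other position claim exactly those of its edges that lie inside $Q_{p_1}$ or inside $Q_{p_2}$.

If $i\in Q$ and $|Q|<(1-\varepsilon)q$, the number of edges through $i$ inside $Q$ is

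$$\binom{|Q|-1}{\ell-1}\le(1-\varepsilon)^{\ell-1}D .$$

So $\tilde z$ is admissible, by (4.1).

Consider an edge inside $Q_{p_1}$ or $Q_{p_2}$. If it lies inside $Q_p$, it is still claimed. Otherwise one of its positions outside $Q_p$ claims it. By induction, both premises hold at $(x,\tilde z,u)$, and hence so does $p\ge0$. Since $z$ and $\tilde z$ agree on $Q_p$, the line also holds at $(x,z,u)$.

For the last line, $p=-1$ and $Q_p=\emptyset$. Taking $z=0$ gives a contradiction. □

Adding two lines, multiplying two lines, introducing a square, and reducing by $\xi^2=\xi$ for a binary variable each need at most two premises. The theorem therefore applies to every derivation built from these rules in degree at most $d$.

## 5 Relationships with other systems

The factor $k^{1/\ell}$ in (3.3) is sharp enough to tell consecutive levels of matrix cuts apart.

**Theorem 5.1** *Fix $t\ge1$, and let $\gamma=1/(10t+13)$. For infinitely many $N$, there is an explicit 0-1 system with $N$ variables and $N^{O(t)}$ inequalities such that:*

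*(i) $-1\ge0$ is a single Sherali–Adams cut of level $t+1$;*

*(ii) every refutation by linear inequalities with at most $(3N)^t$ premises each has length at least $2^{N^\gamma}$;*

*(iii) the same bound holds for refutations by matrix cuts of level $t$ and split cuts.*

**Proof:** Take the unary system of Section 3.1, with $\ell=t+1$ and $m=q^{10\ell}$. Then $N\le q^{10t+12}$, so $N^\gamma\le w$ for large $w$.

For (i), put $z_{ic}=\sum_ax_{ia}y_{iac}$. Multiply (3.2) by $\prod_jx_{i_ja_j}$, which removes the terms $\Delta_{i_ja_j}$ on 0-1 vectors. Summing over $a_1,\dots,a_\ell$ gives the polynomial

$$\sum_{j=2}^{\ell}z_{i_ji_1}\prod_{j'\ne j}\Bigl(\sum_ax_{i_{j'}a}\Bigr)-z_{i_1h}\prod_{j'\ne1}\Bigl(\sum_ax_{i_{j'}a}\Bigr).$$

We can replace each factor $\sum_ax_{ia}$ by one, using the equation $\sum_ax_{ia}=1$ multiplied by monomials of degree at most $\ell$. This leaves $\sum_{j\ge2}z_{i_ji_1}-z_{i_1h}$. Its sum over all pigeons and holes is

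$$\sum_{\text{slots }i}\ \sum_cz_{ic}-\sum_{\text{pigeons }i}\ \sum_cz_{ic}.$$

The equations (3.1) multiplied by $x_{ia}$, together with $\sum_ax_{ia}=1$, turn each inner sum into one. The result is $-1$. All multipliers have degree at most $\ell$, so this is one identity (2.1) with $\sigma=0$.

For (ii), mark all lines tame. Their sets $A(y)$ are nested, so we may take $r=1$, $B=3q\lceil\log m\rceil$ and $k=(3N)^t$. Since $k^{1/\ell}\le3q^2m^{1-1/\ell}$, condition (3.3) follows from

$$q^{10}\ge2^{18}\cdot27\,q^9\lceil\log m\rceil^2,$$

which holds for large $w$. Proposition 3.4 gives length at least $4^{w-1}$. This still exceeds $2^w$ after division by the polynomial factor in Lemma 2.1, which proves (iii) as well. □

With $t=1$, we get a system whose second Sherali–Adams relaxation is empty, but which needs exponentially many $N_+$-cuts and Gomory–Chvátal cuts.

With $t=2$, part (ii) applies to Sheshadri's system, since $2(N+1)^2\le(3N)^2$. By part (i) and Lemma 2.1, the same inequalities have a refutation of polynomial length with linear lines and at most $N^4$ premises per line. For $d\ge4$, the proofs in Theorem 3.6 are therefore exponentially stronger than his.

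We have not combined the pure 0-1 setting of Theorem 3.6 with the unlimited reuse of Theorem 4.3. The first argument needs bounded breadth, and a quadratic inequality such as $\sum_i(x_i-y_i)^2\ge1$ has exponential breadth. The second needs table entries that vary over an exponentially wide range.

**Question 5.2** For every fixed $d\ge2$, are there pure 0-1 systems of polynomial size that need exponentially many inequalities of degree $d$, when each line has two premises and may be reused freely?
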